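# Barycenters of Three Convex Bodies or Six Linear Non-Gaussian Models Can Require Superpolynomial Networks, Unless PH = PSPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous barycenter solvers store their answer in a neural network, and universal approximation theorems ensure that a large enough network exists. We prove that a network of polynomial size does not always exist, unless PSPACE equals the polynomial hierarchy PH. The result holds for the quadratic cost on $\mathbb R^D$, for every fixed entropic regularization $\epsilon\ge0$, and for two families of inputs. The first consists of uniform distributions on three convex bodies. The second consists of six linear images of a vector with i.i.d. coordinates, with condition numbers at most $D^\gamma$ for any fixed $\gamma>0$. The coordinates may follow *any* non-Gaussian law with finite moments whose first nonzero cumulant of order at least three is efficiently computable. On worst-case instances, every polynomial-size neural potential gives a distribution almost singular to the barycenter, even with unlimited training and exact sampling. Unconditionally, approximating the optimal value within $D$ is PSPACE-hard for both families.

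## 1 Introduction

An optimal transport (OT) barycenter is a distribution that minimizes the average transport cost to given inputs [1]. In high dimension it cannot be stored on a grid, so continuous solvers represent it by generators, maps or energy functions.

Kolesov et al. [13] represent the entropic OT (EOT) barycenter by $K$ neural potentials and sample from it with Langevin dynamics. They split the error into an estimation part and an approximation part, and bound the first. They show that the second vanishes for sufficiently large networks [13, Theorem 4.6], without a bound on the size. Whether the approach can scale depends on this missing bound. *If the inputs have small generative models, does their barycenter have one?*

NP-hardness cannot settle this question, because a small model may exist and be hard to find. Energy-based models are also very expressive: with an exact sampler, a small energy function can solve NP-hard problems. A lower bound must therefore show that barycenters perform computations far beyond NP.

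**Contributions.** We consider three convex bodies, or six linear images of non-Gaussian i.i.d. noise. The precise assumptions are in §2.2.

1. We prove that approximating the barycenter value is PSPACE-hard (§4.1).
2. Assuming $\mathrm{PH}\ne\mathrm{PSPACE}$, we prove that some of these barycenters are far from every polynomial-size sampler, even one with a SAT oracle. The same follows for the neural potentials of [13] (§4.2).
3. Under the same assumption, this gives a dichotomy. Among the noise laws considered, the Gaussian is the *only* one for which barycenters of six linear models always have small samplers.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$, $W_2$ for the Wasserstein distance and TV for total variation. The monic Hermite polynomials are $\mathrm{He}_j$.

## 2 Background

### 2.1 Entropic OT barycenter

Fix $K$, positive rational weights $\lambda_k$ summing to one, and a rational $\epsilon\ge0$. For a plan $\pi$ on $\mathbb R^D\times\mathbb R^D$ with first marginal $\mathbb P$, put

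$$F_\epsilon(\pi)=\epsilon\,\mathrm{KL}\big(\pi\,\|\,\mathbb P(dx)\,\mathcal N(x,\epsilon I)(dy)\big)\quad(\epsilon>0),\qquad F_0(\pi)=\tfrac12\mathbb E_\pi|x-y|^2 .$$

The barycenter problem is

$$\mathcal L^*=\min_{\mathbb Q}\mathcal B_\epsilon(\mathbb Q),\qquad \mathcal B_\epsilon(\mathbb Q)=\sum_{k=1}^K\lambda_k\min_{\pi\in\Pi(\mathbb P_k,\mathbb Q)}F_\epsilon(\pi).$$

Up to an explicit additive constant, this is the objective of [13] with quadratic cost and $\mathcal Y=\mathbb R^D$. For $\epsilon>0$, the barycenter $\mathbb Q^*$ and the plans $\pi_k^*$ exist and are unique, since KL is strictly convex with compact sublevel sets. For $\epsilon=0$ our statements apply to every minimizer.

For $\epsilon>0$, a potential $f$ defines the plan $\pi_k^f=\mathbb P_k(dx)\,\pi^f(dy|x)$, where

$$\pi^f(dy|x)\propto\exp\Big(\frac{f(y)-\frac12|x-y|^2}{\epsilon}\Big)dy .$$

Its second marginal is $\mathbb Q_k^f$. The error studied in [13] is $\sum_k\lambda_k\mathrm{KL}(\pi_k^*\|\pi_k^{f_k})$.

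### 2.2 Computational setup

A *noise law* is a law $\mu$ on $\mathbb R$ with mean zero, variance one and all moments finite. If it is not Gaussian, there is a smallest $m\ge3$ with $c_m:=\int\mathrm{He}_m\,d\mu\ne0$, because the Gaussian is determined by its moments. We assume that $c_m$, which is the $m$-th cumulant, can be computed within $1/t$ in time $\mathrm{poly}(t)$. The uniform, Laplace and Rademacher laws qualify.

Fix $\gamma\in(0,1]$. An instance is described by at most $D^3$ bits and belongs to one of two families.

> **Linear models ($K\ge6$).** A non-Gaussian noise law $\mu$ is fixed. Each $\mathbb P_k$ is the law of $A_k\xi$, where $\xi\sim\mu^{\otimes D}$ and $A_k$ is a rational square matrix with singular values in $[1,D^\gamma]$.
>
> **Convex bodies ($K\ge3$).** Each $\mathbb P_k$ is uniform on a body given by rational linear and second-order cone inequalities. The body contains $[-1,1]^D$ and lies in $[-D^\gamma,D^\gamma]^D$.

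A *SAT-sampler* is a Boolean circuit with SAT gates that maps random bits to a rational vector in $\mathbb R^D$. It may depend on the instance in any way, so no limit is placed on data or training time.

## 3 Related works

**Hardness.** Altschuler and Boix-Adserà [2] prove that barycenters of discrete measures are NP-hard to approximate when $K$ and $D$ both grow. For fixed $K$, their problem is a linear program of polynomial size. Hardness under constraints on the size of the support is shown in [4, 11]. High-precision semi-discrete OT is #P-hard [19]. These results do not bound the size of a model of the solution. In the discrete case, a barycenter with polynomially many atoms always exists.

**Gaussian inputs.** Barycenters of Gaussians are Gaussian [1], and gradient descent finds them at a dimension-free rate [3]. Our results show that this tractability fails for every other noise law.

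**Neural solvers.** The guarantees of [13] for barycenters and of [6] for EOT plans require sufficiently expressive networks. We know of no earlier superpolynomial lower bound on the size of general-depth networks for the barycenter problem.

## 4 Main results

All statements in §4.1–4.2 hold for each of the two families of §2.2, unless specified otherwise.

### 4.1 Hardness of the optimal value

**Theorem 4.1 (PSPACE-hardness).** *Given an instance and a rational $v$, it is PSPACE-hard to distinguish $\mathcal L^*\le v$ from $\mathcal L^*\ge v+3D$.*

For uniform noise, the inputs are just six parallelotopes. The next statement marks the limits of this result.

**Proposition 4.2.**

*(a) For linear models with Gaussian noise, $\mathbb Q^*$ is Gaussian for every $\epsilon\ge0$. A polynomial-size circuit samples it within distance $1$ with probability $1-o(1)$.*

*(b) Let $\epsilon=0$. If the inputs can be sampled in polynomial time to any inverse-polynomial $W_2$ accuracy, the problem in Theorem 4.1 belongs to PSPACE.*

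### 4.2 Lower bounds for samplers and neural potentials

**Theorem 4.3 (No small sampler).** *Assume $\mathrm{PH}\ne\mathrm{PSPACE}$. For all $c\ge1$ and $\theta\in(0,1)$, there are instances of arbitrarily large dimension $D$ with the following property. If $\widehat Y$ is the output of a SAT-sampler of size at most $D^c$, then*

$$\Pr\big(|\widehat Y-Y|\le1\big)\le\theta$$

*under every coupling with $Y\sim\mathbb Q^*$.*

**Corollary 4.4 (No small potentials).** *Assume $\mathrm{PH}\ne\mathrm{PSPACE}$ and $\epsilon>0$. For all $c\ge1$ and $\theta\in(0,1)$, there are instances of arbitrarily large dimension on which every ReLU network $f$ described by at most $D^c$ bits satisfies, for every $k$,*

$$\mathrm{TV}(\mathbb Q_k^f,\mathbb Q^*)\ge1-\theta,\qquad \mathrm{KL}(\pi_k^*\|\pi_k^f)\ge\log\frac1{2\theta}.$$

Depth and architecture are unrestricted. The plans $\pi_k^f$ are the exact Gibbs plans, so a better MCMC procedure cannot remove this error.

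**Relation to prior works.** Deriving size lower bounds from the non-collapse of PH follows Karp and Lipton [12]. Lin et al. [14] used non-uniform complexity assumptions to study the expressivity of autoregressive models.

### 4.3 Deriving the reduction

The reduction has four steps. A construction is *efficient* if its running time and all magnitudes in it are polynomial in the input size and the inverse accuracies. Real coefficients must be computable to any inverse-polynomial precision.

**Step 1: a relation on strings.** Let $\Omega=\{\pm1\}^p$. A *uniform triple* is a random element of $\Omega^3$ whose three components are each uniform. A relation $R\subset\Omega^3$ is *solvable* if some uniform triple lies in $R$ almost surely.

**Lemma 4.5.** *From a quantified Boolean formula one can efficiently construct a circuit deciding a relation $R$, and a number $\eta_0\ge1/\mathrm{poly}$, such that the following holds. If the formula is true, $R$ is solvable. If it is false, every uniform triple lies in $R$ with probability at most $1-\eta_0$.*

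**Step 2: a polynomial cost.** A *Gaussian triple* is a random $g=(g_1,g_2,g_3)$ with each $g_k\sim\mathcal N(0,I_n)$. Write $g_{k,S}=\prod_{i\in S}g_{k,i}$. An *$m$-cost* is a polynomial

$$C(g)=C_1(g)+C_2\big((g_{k,S})_{k\le3,\ |S|=m-1}\big),$$

where $\deg C_1\le2$ and $C_2$ is a quadratic form.

**Lemma 4.6.** *Fix $m\ge3$. From a circuit for $R$ and $\eta>0$ one can efficiently construct an $m$-cost $C$ and a rational quadratic map $W:\mathbb R^{3n}\to\mathbb R^{3p}$ such that:*

*(a) if $R$ is solvable, some Gaussian triple has $\mathbb EC(g)=0$;*

*(b) if a Gaussian triple has $\mathbb EC(g)\le1$, there is a uniform triple $\sigma=\sigma(g)$ with $\Pr(\sigma\notin R)+\mathbb E|W(g)-\sigma|\le\eta$.*

**Step 3: a quadratic cost.** This is the central step. It moves the nonlinearity from the cost into the marginals.

A *$\tau$-realization* of $C$ consists of laws $\nu_1,\dots,\nu_K$ on $\mathbb R^d$, a polynomial $q$ of degree at most two on $\mathbb R^{Kd}$, and a rational linear map $\Gamma:\mathbb R^{Kd}\to\mathbb R^{3n}$ of norm at most $2$, such that:

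- **(R1)** For every Gaussian triple $g$, some coupling $x$ of the $\nu_k$ has $\mathbb Eq(x)\le\mathbb EC(g)+\tau$.
- **(R2)** Every coupling $x$ with $\mathbb Eq(x)\le1$ can be joined with a Gaussian triple $g$ so that $\|\Gamma x-g\|_2\le\tau$ and $\mathbb EC(g)\le\mathbb Eq(x)+\tau$.

**Theorem 4.7 (Quadratic realization).** *One can efficiently construct $\tau$-realizations, together with the first two moments of their laws, in both of the following cases.*

*(a) $\mu$ is a non-Gaussian noise law, $m$ is as in §2.2, $C$ is an $m$-cost and $K=6$. Each $\nu_k$ is a linear image of independent Gaussian and $\mu$-distributed variables.*

*(b) $\deg C\le4$ and $K=3$. Each $\nu_k$ is uniform on a convex body that contains the unit ball and is given by rational linear and second-order cone inequalities.*

Larger $K$ is obtained by repeating a marginal that $q$ ignores.

In (a), the marginals form three pairs of nearly Gaussian laws. Optimal transport inside a pair displaces each point by a small multiple of the gradient of a prescribed polynomial. The monomials $g_{k,S}$ thus become *linear* functions of $x$. In (b), the triangle inequality for three high-dimensional vectors turns a quadratic cost into a squared hinge.

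**Step 4: a barycenter.** Let $q^*$ be the minimum of $\mathbb Eq$ over couplings of the $\nu_k$.

**Lemma 4.8.** *From either realization one can efficiently construct an instance of the corresponding family and rationals $v$, $\Lambda\ge10D$, $\rho\ge1/\tau$ such that*

$$|\mathcal L^*-v-\Lambda q^*|\le\tau\Lambda .$$

*Moreover, $Y\sim\mathbb Q^*$ can be joined with a coupling $x$ of the $\nu_k$ so that*

$$\mathbb Eq(x)\le q^*+\tau,\qquad \|Y_{1:Kd}/\rho-x\|_2\le\tau .$$

**Relation to prior works.** Step 1 combines the arithmetization of Shamir and Shen [17] with the classical cyclic gadget for three-dimensional matching [8]. Related exponential linear programs arise from no-signalling proofs [10]. Step 3(a) starts from a Cornish–Fisher expansion. Step 4 uses the multi-marginal form of the barycenter problem [1]. Barycenters of measures on different subspaces were studied in [5].

## 5 Potential impact and limitations

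**Potential impact.** Unless PH = PSPACE, a polynomial bound on the size of a continuous barycenter model cannot follow from the simplicity of the individual inputs. Log-concavity, independent latent factors and one-layer generators are each insufficient. Positive results need further assumptions, for example on the barycenter itself or on the relative position of the inputs.

**Limitations.** The results concern the worst case, and the size bounds are conditional. The conditioning grows with $D$, although as an arbitrarily small power. We do not treat two inputs, linear models with three to five inputs, or noise with infinite moments.

## A Proofs

Constants may depend on $K,\lambda,\epsilon,\gamma,\mu$ and $m$. Each new parameter is chosen polynomially large or small in the earlier ones, and "poly" never depends on the parameter currently being chosen. Couplings are glued without further comment.

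### A.1 Auxiliary statements

We use the following published facts.

- **Central limit theorem [16].** A normalized sum of $N$ i.i.d. standardized variables with a finite fourth moment is within $O(N^{-1/2})$ of $\mathcal N(0,1)$ in $W_2$.
- **Counting [18].** Consider a circuit with oracle gates from a fixed level of PH. The number of inputs it accepts can be approximated within a factor $2$ in deterministic polynomial time, with an oracle from a fixed higher level.
- **Sampling [9, 7].** An almost uniform accepted input of a circuit can be generated in polynomial time with a SAT oracle. The convex bodies of §2.2 can be sampled in polynomial time to any inverse-polynomial accuracy.

**Lemma A.1.** *Let $F$ be a polynomial of bounded degree whose coefficients have absolute sum $B$. If the moments of the coordinates of $Z,Z'$ are bounded by constants depending only on their order, then*

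$$\|F(Z)-F(Z')\|_2\le O(B)\,\|Z-Z'\|_2^{1/4}.$$

*Proof.* Change one factor of a monomial at a time. Hölder's inequality bounds each change by $O(\|Z_i-Z_i'\|_4)$. Then use $\|V\|_4\le\|V\|_2^{1/4}\|V\|_6^{3/4}$. ∎

In the next two lemmas, $s>0$ is small and $\delta=c_ms^m/m!$.

**Lemma A.2.** *Let $G\sim\mathcal N(0,1)$ and $X\sim\mu$ be independent. The laws of $\sqrt{1-s^2}\,G+sX$ and $G+\delta\,\mathrm{He}_{m-1}(G)$ are within $O(s^{m+1/2})$ in $W_2$.*

*Proof.* Let $\Phi,\varphi$ be the Gaussian distribution function and density. The first law has distribution function $\Phi_s(z)=\mathbb E\Phi(w)$, where $w=(z-sX)/\sqrt{1-s^2}$. Since

$$\partial_sw=\frac{sw}{1-s^2}-\frac{X}{\sqrt{1-s^2}},$$

each $s$-derivative of $\Phi(w)$ is $\varphi(w)$ times a polynomial in $(w,X)$. Hence each $\partial_s^j\Phi_s(z)$ is bounded uniformly in $z$ and $s\le1/2$. Mehler's formula gives

$$\partial_s^j\Phi_s(z)\big|_{s=0}=-\mathbb E[\mathrm{He}_j(X)]\,\mathrm{He}_{j-1}(z)\,\varphi(z).$$

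Put $z_0=\sqrt{(8m+8)\log(1/s)}$. For $|z|\le z_0+1$ and small $s$ we have $\varphi(z)\ge s^{4m+5}$. On this range, Taylor's formula with remainder $O(s^{5m+6})$ gives

$$\Phi_s(z)=\Phi(z)-\varphi(z)\big[\delta\,\mathrm{He}_{m-1}(z)+O(s^{m+3/4})\big].$$

For $|z|\le z_0$ and $h=\delta\,\mathrm{He}_{m-1}(z)\pm s^{m+1/2}$, it follows that

$$\Phi_s(z+h)-\Phi(z)=\varphi(z)\big[\pm s^{m+1/2}+O(s^{m+3/4})\big].$$

Thus $\Phi_s^{-1}(\Phi(G))$ is within $s^{m+1/2}$ of $G+\delta\,\mathrm{He}_{m-1}(G)$ when $|G|\le z_0$. The remaining event has probability $O(s^{4m+4})$. By Cauchy–Schwarz, it adds $O(s^{2m+2})$ to the squared distance. ∎

**Lemma A.3.** *Let $w_1,\dots,w_J\in\mathbb R^d$ be unit vectors, and let $G\sim\mathcal N(0,I_d)$ and $X_j\sim\mu$ be independent. Put*

$$T_jz=z+\big((\sqrt{1-s^2}-1)\langle w_j,z\rangle+sX_j\big)w_j,\qquad V(z)=\frac1m\sum_j\mathrm{He}_m(\langle w_j,z\rangle).$$

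*Then $T_J\cdots T_1G$ has mean zero and identity covariance. Its law is within $\mathrm{poly}(d,J)\,|\delta|s^{1/4}$ in $W_2$ of the law of $G+\delta\nabla V(G)$.*

*Proof.* Each $T_j$ preserves mean zero and identity covariance. Its linear part is a contraction, so it does not increase $W_2$. It therefore suffices to bound the error added by one step.

Let $F$ be the gradient of the first $j-1$ terms of $V$, and let $G'=T_jG$. Since $\|G'-G\|_2=O(s)$, Lemma A.1 gives

$$\big\|T_j(G+\delta F(G))-G'-\delta F(G')\big\|_2\le\mathrm{poly}\cdot|\delta|s^{1/4}.$$

Apply Lemma A.2 along $w_j$ and keep the orthogonal components. This yields a standard Gaussian $G''$ with

$$\big\|G'-G''-\delta\,\mathrm{He}_{m-1}(\langle w_j,G''\rangle)w_j\big\|_2=O(|\delta|s^{1/2}).$$

In particular $\|G'-G''\|_2=O(s)$. By Lemma A.1, replacing $\delta F(G')$ with $\delta F(G'')$ costs at most $\mathrm{poly}\cdot|\delta|s^{1/4}$. ∎

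**Lemma A.4.** *Write $\mathcal L^*_\epsilon$ for the optimal value at regularization $\epsilon$. Then $\mathcal L_\epsilon^*\le\mathcal L_0^*$, and for $0<\epsilon\le1$,*

$$\mathcal B_\epsilon(\mathbb Q)\ge(1-\epsilon)\mathcal B_0(\mathbb Q)-\tfrac{\epsilon D}{2}\log\tfrac1\epsilon .$$

*For fixed $\epsilon\ge0$ and inputs as in §2.2, Gaussian noise included, $\mathbb E_{\mathbb Q^*}|Y|^2=O(D^3)$.*

*Proof.* Add independent $\mathcal N(0,\epsilon I)$ noise to an unregularized barycenter. Convexity of KL then gives the first inequality.

For the second, combine

$$F_\epsilon(\pi)=F_0(\pi)-\epsilon H(Y|X)+\tfrac{\epsilon D}2\log(2\pi\epsilon)$$

with $H(Y|X)\le F_0(\pi)+\frac D2\log(2\pi)$.

Finally, $\mathcal L^*_0\le\mathcal B_0(\delta_0)=O(D^3)$. The variational formula for KL gives $\mathbb E_\pi|X-Y|^2\le4F_\epsilon(\pi)+O(\epsilon D)$, which proves the moment bound. ∎

### A.2 Proof of Lemma 4.5

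**Arithmetization.** We may assume that the formula has $n$ variables and a CNF matrix in which each variable occurs at most three times. To achieve this, replace occurrences by innermost existential copies tied by a cycle of implications.

Let $T=n(n+1)$, and let $\mathbb F$ be a field of characteristic two with $6T\le|\mathbb F|<12T$. The product of the arithmetized clauses is a polynomial $h_0$ on $\mathbb F^n$ of individual degree at most three.

For a polynomial $\phi$ in the variable $z_i$, consider the operators

$$\forall:\ \phi(0)\phi(1),\qquad \exists:\ 1-(1-\phi(0))(1-\phi(1)),\qquad \text{linearization}:\ (1-z_i)\phi(0)+z_i\phi(1).$$

Eliminate the quantifiers from the inside out, linearizing all variables before each elimination. This gives polynomials $h_1,\dots,h_T$ of individual degree at most three, and $h_T$ is the constant truth value.

Let $i(t)$ be the variable used at step $t$, and let $\ell_t(z)$ be the line through $z$ in that direction. Then $h_t(z)=O_t(z,h_{t-1}|_{\ell_t(z)})$, where $O_t$ is one of the operators above.

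**A linear system.** Take variables $y_{t,z,v}$ and $y'_{t,\ell,\phi}$ in $[0,1]$. Here $v\in\mathbb F$, $\ell$ is a line in direction $i(t)$, and $\deg\phi\le3$. Impose, for all $z,v$ and $1\le t\le T$,

$$y_{t-1,z,v}=\sum_{\phi:\ \phi(z_{i(t)})=v}y'_{t,\ell_t(z),\phi},\qquad y_{t,z,v}=\sum_{\phi:\ O_t(z,\phi)=v}y'_{t,\ell_t(z),\phi},$$

$$y_{0,z,v}=\mathbf 1\{v=h_0(z)\},\qquad y_{T,z,1}=1 .$$

If the formula is true, the indicators of the correct values and restrictions form a Boolean solution.

For an arbitrary assignment, let $E|\mathbb F|^n$ be its total absolute violation. Define the average masses on wrong answers,

$$e_t=\operatorname*{avg}_z\sum_{v\ne h_t(z)}y_{t,z,v},\qquad e_t'=\operatorname*{avg}_\ell\sum_{\phi\ne h_{t-1}|_\ell}y'_{t,\ell,\phi}.$$

A wrong $\phi$ agrees with the correct one at no more than three points. Up to the normalized violations of the relevant equations, we therefore have

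$$e_0=0,\qquad (1-3/|\mathbb F|)\,e_t'\le e_{t-1},\qquad e_t\le e_t' .$$

Since $(1-3/|\mathbb F|)^T\ge1/2$, this gives $e_T\le2E$. If the formula is false, then also $e_T\ge1-E$. Hence $E\ge1/3$.

**The relation.** Write each equation as two inequalities of the form "a sum of literals is at most an integer capacity". A literal is a variable or one minus a variable. All capacities are polynomially bounded. Each variable occurs at most $\Delta=\mathrm{poly}(n)$ times, where $\Delta\ge2$ is a power of two, and its occurrences can be listed efficiently.

After adding unused variables, identify $\Omega$ with the pairs $(j,r)$, where $j$ is a variable and $r\in\mathbb Z_\Delta$. For each inequality $e$, reserve a set $\Omega_e\subset\Omega$ whose size is its capacity, with these sets disjoint. All indices have $n\log_2|\mathbb F|+O(\log n)$ bits, so we can take $|\Omega|\le\mathrm{poly}(n)|\mathbb F|^n$.

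A triple belongs to $R$ if both of the following hold.

1. It has the form $((j,r),(j,r+\beta),\omega)$ with $\beta\in\{0,1\}$.
2. If the $r$-th occurrence of $j$ exists, lies in inequality $e$, and equals $1$ when the variable equals $\beta$, then $\omega\in\Omega_e$.

Given a Boolean solution, choose $(j,r)$ uniformly and let $\beta$ be the value of $j$. Map the true literals injectively into their sets $\Omega_e$, and extend this map to a bijection of $\Omega$. The result is a uniform triple in $R$.

Conversely, suppose that a uniform triple $\sigma$ lies in $R$ with probability $1-\eta$. Put

$$a^\beta_{j,r}=|\Omega|\Pr\big(\sigma\in R,\ \sigma_1=(j,r),\ \sigma_2=(j,r+\beta)\big).$$

The deficits $1-a^0_{j,r}-a^1_{j,r}$ and $1-a^0_{j,r}-a^1_{j,r-1}$ are nonnegative. Let $d_j$ be the sum of both over $r$, so that $\sum_jd_j=2\eta|\Omega|$.

Give variable $j$ the value $a_j=a^1_{j,0}$. Then $|a^1_{j,r}-a_j|\le d_j$ and $|a^0_{j,r}-(1-a_j)|\le2d_j$. Since $\sigma_3$ is uniform, the masses $a^\beta_{j,r}$ that represent the literals of $e$ sum to at most $|\Omega_e|$. The total violation is therefore at most $4\Delta\eta|\Omega|$. For a false formula this forces

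$$\eta\ge\eta_0:=\frac{|\mathbb F|^n}{12\Delta|\Omega|}.\qquad∎$$

### A.3 Proof of Lemma 4.6

For bits $x,y,z$, the integer $xy-2(x+y)z+3z$ is nonnegative and vanishes exactly when $z=xy$. Sum these penalties over the AND gates of the circuit, treat negations by substitution, and add a penalty for rejection. Passing to signs gives a multilinear quadratic polynomial $\Psi$ with nonnegative integer values on $\{\pm1\}^I$. The index set $I$ contains the $3p$ input positions $(k,i)$. An input extends to a zero of $\Psi$ exactly when it lies in $R$.

**The cost.** Let $g_k$ consist of a scalar $a^k$, a vector $u^k\in\mathbb R^p$, and vectors $\alpha_i^k,\zeta_j^k\in\mathbb R^N$ for $i\in I$ and $1\le j\le m-3$. Put

$$W_i=\frac{\langle\alpha_i^1,\alpha_i^2\rangle}{N},\qquad \Xi=\Psi\big((W_i)_{i\in I}\big)+\sum_{k,i}\Big(\frac2\pi-a^ku_i^kW_{(k,i)}\Big).$$

The map $W$ of the lemma consists of the $W_{(k,i)}$.

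Call coordinates *tied* according to $a^1=a^2=a^3$, $\alpha^1=\alpha^3$ and $\zeta^1=\zeta^2=\zeta^3$. Let $\Theta(g)$ be the sum of the squared differences of tied coordinates. In the quartic terms of $\Xi$, substitute tied coordinates and group the factors as follows, with indices suppressed:

| Term | Grouping |
|---|---|
| $W_iW_j$ | $(\alpha_i^1\alpha_j^1)(\alpha_i^2\alpha_j^2)$ |
| $a^1u^1W$ | $(u^1\alpha^1)(a^2\alpha^2)$ |
| $a^2u^2W$ | $(u^2\alpha^2)(a^1\alpha^1)$ |
| $a^3u^3W$ | $(u^3\alpha^3)(a^2\alpha^2)$ |

If the two brackets belong to $g_k$ and $g_l$, multiply the term by $\prod_j(\langle\zeta_j^k,\zeta_j^l\rangle/N)$. The resulting polynomial $\widetilde\Xi$ is an $m$-cost. The absolute sum of its coefficients is polynomially bounded, independently of $N$. For every Gaussian triple, Lemma A.1 and $\||\zeta_j^k|^2/N-1\|_2=O(N^{-1/2})$ give

$$|\mathbb E\widetilde\Xi-\mathbb E\Xi|\le\mathrm{poly}\cdot\big((\mathbb E\Theta)^{1/8}+N^{-1/8}\big).\tag{1}$$

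Set $C=(\widetilde\Xi+N\Theta)/\tau_0$. We choose $\tau_0$ small first, and then $N$ large.

**Proof of (a).** Extend a uniform triple in $R$ to a random zero $\omega$ of $\Psi$. Independently of $\omega$, draw standard Gaussian $a,\alpha,\zeta,\tilde u$. Give tied coordinates these common values, and set

$$\alpha_i^2=\omega_i\alpha_i,\qquad u_i^k=\omega_{(k,i)}\operatorname{sign}(a)\,|\tilde u_i^k| .$$

Each string $(\omega_{(k,i)})_i$ is uniform, so each $g_k$ is standard Gaussian. We have $\Theta=0$ and $W_i=\omega_i|\alpha_i|^2/N$. Independence and $\mathbb E|a^ku_i^k|=2/\pi$ give $\mathbb EC=0$.

**Proof of (b).** Suppose $\mathbb EC\le1$. For large $N$, the penalty $N\,\mathbb E\Theta$ dominates the error in (1) up to $\tau_0$. Hence $\mathbb E\Xi\le2\tau_0$.

Let $\overline W_i$ be $W_i$ clipped to $[-1,1]$. Since $|W_i|\le(|\alpha_i^1|^2+|\alpha_i^2|^2)/(2N)$, we have $\|W_i-\overline W_i\|_2=O(N^{-1/2})$.

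Given $g$, draw independent signs $\omega_i$ with means $\overline W_i$. Put $\sigma_{k,i}=\operatorname{sign}(a^ku_i^k)$, which defines a uniform triple. Replacing $W$ by $\overline W$ in $\Xi$ and using multilinearity, we obtain for large $N$

$$\mathbb E\Psi(\omega)+2\sum_{k,i}\mathbb E\big[|a^ku_i^k|\,\mathbf 1\{\omega_{(k,i)}\ne\sigma_{k,i}\}\big]\le3\tau_0 .$$

We have $\Pr(|a^ku_i^k|\le t)\le2\sqrt t$. Taking $t=\tau_0^{2/3}$ gives

$$\tfrac12\mathbb E|\overline W_{(k,i)}-\sigma_{k,i}|=\Pr(\omega_{(k,i)}\ne\sigma_{k,i})\le4\tau_0^{1/3}.$$

Also $\Pr(\Psi(\omega)\ne0)\le3\tau_0$. The claim follows when $\tau_0$ is a small multiple of $(\eta/p)^3$. ∎

### A.4 Proof of Theorem 4.7(a)

**The marginals.** Extend $z\in\mathbb R^n$ by one coordinate $r_S$ for each set $S$ of size $m-1$. On the resulting space $\mathbb R^d$, put

$$U(z,r)=\sum_Sr_S\prod_{i\in S}z_i .$$

The derivative $\partial U/\partial r_S$ is the monomial indexed by $S$.

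For $m$ distinct coordinates $t=(t_1,\dots,t_m)$, we have

$$\frac1m\sum_{e\in\{\pm1\}^m}\Big(\prod_ie_i\Big)\mathrm{He}_m\Big(\frac{\langle e,t\rangle}{\sqrt m}\Big)=a_m\,t_1\cdots t_m,\qquad a_m=\frac{2^m(m-1)!}{m^{m/2}},$$

because the signed sum keeps only the monomials that are odd in every coordinate. Collecting positive and negative terms gives $a_mU=V_+-V_-$, with both $V_\pm$ of the form in Lemma A.3.

Let $\nu_\pm$ be the two laws supplied by that lemma. Our six variables are $x_k^\pm\sim\nu_\pm$ for $k\le3$. Any coupling of them can be joined with standard Gaussian vectors $G_k^\pm$ so that

$$\big\|x_k^\pm-G_k^\pm-\delta\nabla V_\pm(G_k^\pm)\big\|_2\le\mathrm{poly}\cdot|\delta|s^{1/4}.\tag{2}$$

Conversely, any coupling of the $G_k^\pm$ can be joined with such $x_k^\pm$.

**The cost.** Let $\Gamma x$ consist of the $z$-coordinates of the $x_k^+$. Put $\beta_k=(x_k^+-x_k^-)/(a_m\delta)$, and let $\beta_{k,S}$ be its $r_S$-coordinate. With $G$ standard Gaussian, define

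$$q(x)=C_1(\Gamma x)+C_2\big((\beta_{k,S})\big)+M\sum_k\big(|\beta_k|^2-\mathbb E|\nabla U(G)|^2\big).$$

We choose $M$ first and $s$ last. Below, $o(1)$ denotes a quantity bounded by poly times a fixed positive power of $s$.

**The analysis.** Let $g$ consist of the $z$-coordinates of the $G_k^+$, and put $\Delta_k=(G_k^+-G_k^-)/(a_m\delta)$. Suppose for now that $\|\Delta\|_2\le\mathrm{poly}$. By (2) and Lemma A.1,

$$\|\beta_k-\Delta_k-\nabla U(G_k^+)\|_2=o(1).\tag{3}$$

Next, $\mathbb EU(G_k^+)=\mathbb EU(G_k^-)$. Taylor's formula, followed by Hölder's inequality with exponents $4/3$ and $4$, gives

$$
\begin{aligned}
\big|\delta\,\mathbb E\langle\Delta_k,\nabla U(G_k^+)\rangle\big|
&\le\mathrm{poly}\cdot\mathbb E\big[|G_k^+-G_k^-|^2(1+|G_k^+|+|G_k^-|)^{m-2}\big]\\
&\le\mathrm{poly}\cdot\|G_k^+-G_k^-\|_2^{3/2}\le\mathrm{poly}\cdot|\delta|^{3/2}.
\end{aligned}
$$

So $\mathbb E\langle\Delta_k,\nabla U(G_k^+)\rangle=o(1)$. Together with (3), this yields

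$$\mathbb E|\beta_k|^2-\mathbb E|\nabla U(G)|^2=\|\Delta_k\|_2^2+o(1).$$

Substituting (3) into $C_2$ as well, we obtain

$$\big|\mathbb Eq(x)-\mathbb EC(g)-M\|\Delta\|_2^2\big|\le L\big(\|\Delta\|_2+\|\Delta\|_2^2\big)+o(1).\tag{4}$$

Here $L\ge1+\|C_2\|_{\mathrm{op}}$ is polynomially bounded and independent of $M$ and $s$. Set $M=L+L^2/\tau$, where we may assume $\tau\le1$.

For (R1), take $G_k^+=G_k^-=(g_k,r_k)$ with independent Gaussian $r_k$. Then $\Delta=0$, and (4) gives the claim.

For (R2), suppose $\mathbb Eq(x)\le1$. Since $M\ge1+\|C_2\|_{\mathrm{op}}$, this implies $\|\beta\|_2\le\mathrm{poly}$. By (2), also $\|\Delta\|_2\le\mathrm{poly}$, so (4) applies. Completing the square gives

$$\mathbb EC(g)\le\mathbb Eq(x)+\tau/4+o(1).$$

Finally, $\|\Gamma x-g\|_2=o(1)$ by (2). An inverse-polynomial $s$ completes the proof. ∎

### A.5 Proof of Theorem 4.7(b)

**Uniform coordinates.** Replace each Gaussian coordinate by $N^{-1}$ times a sum of $3N^2$ independent uniform variables on $[-1,1]$. This defines a rational map $\Gamma$ of norm $\sqrt3$ on vectors $\xi=(\xi_1,\xi_2,\xi_3)$, with each $\xi_k$ uniform on a cube.

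By the central limit bound and Lemma A.1, couplings of the $\xi_k$ and Gaussian triples can be joined in either direction. For large $N$, both $\|\Gamma\xi-g\|_2$ and $|\mathbb EC(\Gamma\xi)-\mathbb EC(g)|$ are then at most $\tau/3$.

**Squared hinges.** By polarization, each cubic or quartic monomial in $\xi$ is a combination of powers of signed sums of at most four coordinates. For such a power $f$ on $[-4,4]$,

$$f(u)=\text{a quadratic}+\tfrac12\int_{-4}^4(u-w)_+^2f'''(w)\,dw .$$

Approximate the integral by a Riemann sum, and remove negative coefficients using $-(u)_+^2=(-u)_+^2-u^2$. Within $\tau/3$ uniformly on the cube, $C(\Gamma\xi)$ then equals

$$q_0(\xi)+\sum_{j=1}^Jb_j\big(\ell_{j1}(\xi_1)-\ell_{j2}(\xi_2)-\ell_{j3}(\xi_3)\big)_+^2.\tag{5}$$

Here $\deg q_0\le2$, $b_j>0$, and the $\ell_{jk}$ are rational affine functions bounded by $8$.

**The bodies.** For a large integer $t\ge J$, put $R_1=2t^3$ and $R_2=R_3=t^3$. Let $\nu_k$ be uniform on the set of $(\xi_k,(v_{jk},v'_{jk})_{j\le J})$ such that $\xi_k$ lies in the cube, $v_{jk},v'_{jk}\in\mathbb R^{t^4}$, and

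$$|v_{jk}|\le R_k+\ell_{jk}(\xi_k),\qquad |v'_{jk}|\le R_k-\ell_{jk}(\xi_k).$$

This set is convex and contains the unit ball. Let $\Gamma$ ignore the new coordinates, and put

$$q(x)=q_0(\xi)+\sum_jb_j\,|v_{j1}+v_{j2}+v_{j3}|^2 .$$

Under $\nu_k$, the density of $\xi_k$ is proportional to

$$\prod_j\big(1-\ell_{jk}^2/R_k^2\big)^{t^4}\in[1-64J/t^2,\,1].\tag{6}$$

Given $\xi_k$, each vector is uniform in a ball of radius $O(t^3)$ and dimension $t^4$. Its distance to the boundary sphere is $O(1/t)$ in $L^2$.

Let $\nu_k^0$ be the law under which $\xi_k$ is uniform and the vectors are conditionally independent and uniform on these spheres. Couple the two versions of $\xi_k$ maximally, and give corresponding vectors the same direction. This shows $W_2(\nu_k,\nu_k^0)\le\mathrm{poly}/t$.

The operator norm of the quadratic part of $q$ is bounded independently of $t$. Therefore, whenever $\mathbb Eq\le\mathrm{poly}$, passing between the $\nu_k$ and the $\nu_k^0$ changes $\mathbb Eq$ by at most $\mathrm{poly}/t$. For large $t$, it remains to analyse the $\nu_k^0$.

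**The analysis.** Three vectors with lengths $\rho_1\ge\rho_2,\rho_3$ have a sum of minimal length $(\rho_1-\rho_2-\rho_3)_+$. Thus $q$ is at least (5) on the supports of the $\nu_k^0$. This gives (R2).

Given any coupling of uniform $\xi_k$, choose a minimizing triple of vectors for each $j$. Rotate each triple by its own independent Haar matrix, and draw the $v'_{jk}$ independently on their spheres. The marginals are then exactly $\nu_k^0$, and $q$ equals (5). This gives (R1).

**The moments.** The conditional moments given $\xi_k$ are explicit polynomials. The logarithm of (6) is $O(1/t)$. Truncating the logarithmic and exponential series approximates (6) within any fixed power of $1/t$ by a polynomial of bounded degree, which can be integrated exactly over the cube. ∎

### A.6 Proof of Lemma 4.8

Rounding the coefficients of $q$ changes all its expectations by an arbitrarily small inverse-polynomial amount. So we assume that they are rational.

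**Degenerate inputs.** Write

$$q(x)=\sum_kq_k(x_k)+2\sum_{k<l}\langle x_k,H_{kl}x_l\rangle,$$

and define the linear map

$$Jx=\big(x,\ (x_k-H_{kl}x_l)_{k<l}\big)=\sum_kJ_kx_k .$$

The cross terms in $|Jx|^2+q(x)$ cancel. Put $X_k=J_kx_k/\lambda_k$, so that $\sum_k\lambda_kX_k=Jx$. For any joint law of $(x,Y)$ with $x_k\sim\nu_k$,

$$\sum_k\lambda_k\mathbb E|X_k-Y|^2=b+\mathbb Eq(x)+\mathbb E|Y-Jx|^2,\tag{7}$$

where $b$ depends only on the first two moments of the $\nu_k$. For the inputs $\mathrm{law}(X_k)$, the value $2\mathcal B_0(\mathbb Q)$ is the minimum of (7) subject to $Y\sim\mathbb Q$. In particular $2\mathcal L_0^*=b+q^*$.

**Nondegenerate inputs.** For convex bodies, $X_k=E_k\xi_k$ with $E_k$ rational and $\xi_k$ uniform on a body. For linear models, replace each Gaussian variable by a normalized sum of copies of $\mu$, and round the matrices. Then $X_k$ is approximated in $W_2$, to any inverse-polynomial accuracy, by $E_k\xi_k$ with $E_k$ rational and $\xi_k$ i.i.d. from $\mu$. After adding zero columns, the $\xi_k$ have equal dimensions.

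Let $\xi'$ be an independent vector, uniform on a cube in the first case and i.i.d. from $\mu$ in the second. For small rational $t$, replace $X_k$ by

$$\begin{pmatrix}tI&E_k\\0&tI\end{pmatrix}\begin{pmatrix}\xi'\\ \xi_k\end{pmatrix}.$$

This matrix and its inverse have polynomially bounded norms. The new law is as close as we wish in $W_2$ to that of $(X_k,0)$. The quantity $\sqrt{2\mathcal B_0(\mathbb Q)}$ is $1$-Lipschitz in the inputs for $\max_kW_2$, and the optimal value is polynomially bounded. So values and near-minimizers are preserved to any inverse-polynomial accuracy.

**Regularization.** Let $D_0$ be the current dimension, and multiply the inputs by $\rho$. The resulting objective is $\rho^2$ times the unscaled objective at regularization $\epsilon/\rho^2$. For polynomially large $\rho$, Lemma A.4 and (7) give

$$|2\mathcal L^*/\rho^2-b-q^*|\le\tau/2 .$$

They also give, for $Y\sim\mathbb Q^*$, a coupling $x$ with

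$$\mathbb Eq(x)+\mathbb E|Y/\rho-(Jx,0)|^2\le q^*+\tau^2 .$$

Since $\mathbb Eq(x)\ge q^*$, this coupling has the required properties. Enlarge $\rho$ so that $\rho^2\ge20D_0$, $\rho\ge1/\tau$, and the lower bounds on singular values or bodies in §2.2 hold.

**Padding.** Take the product of $N$ copies of this instance, so that $D=ND_0$. A polynomially large $N$ ensures the upper bounds $D^\gamma$ and the description length $D^3$.

The functional $F_0$ is additive over the copies. The functional $F_\epsilon$ is superadditive, with equality for product plans, because its reference measure is a product. Hence the optimal value is multiplied by $N$, and the first-copy marginal of any barycenter is a barycenter of one copy. Take $\Lambda=N\rho^2/2$, and let $v$ be a rational approximation of $\Lambda b$. ∎

### A.7 Proofs of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1.* Apply the four steps to a quantified Boolean formula, with $\eta=\eta_0/2$ and $\tau=1/20$. For convex bodies, use $m=3$.

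If the formula is true, Lemma 4.6(a) and (R1) give $q^*\le\tau$. If it is false, then $q^*>1/2$. Otherwise (R2) and Lemma 4.6(b) would give a uniform triple that contradicts Lemma 4.5.

By Lemma 4.8, we have $\mathcal L^*\le v+0.1\Lambda$ in the first case and $\mathcal L^*\ge v+0.45\Lambda$ in the second. The gap exceeds $3D$. ∎

*Proof of Proposition 4.2.* (a) For $\epsilon=0$, see [1]. For $\epsilon>0$, replace each optimal plan by the Gaussian with the same first two moments. This keeps the input marginals, and the second marginals remain equal. It cannot increase KL to a Gaussian reference. By uniqueness, the optimal plans are Gaussian. By Lemma A.4, it suffices to hard-wire the mean and a square root of the covariance to inverse-polynomial precision.

(b) Replace each input by the output of a sampler with polynomially many random bits, truncated to a polynomially large box. The value becomes the minimum of $\int c\,d\pi$ over couplings of $K$ uniform seeds. Here $c$ is half the weighted variance of the $K$ outputs, and $0\le c\le B=\mathrm{poly}(D)$.

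Equivalently, we maximize $\int(2B-c)\,d\pi$ over $\pi\ge0$ with all marginals at most uniform, since any such $\pi$ extends to a coupling. This is a packing linear program of exponential size with efficiently computable entries. By [15], it can be approximated within a factor $1+\eta$ in parallel time polynomial in $1/\eta$ and the logarithm of its size. Such a computation can be simulated in polynomial space, as in [10]. ∎

### A.8 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Suppose that the conclusion fails for some $c,\theta$. Then every instance of large dimension has a SAT-sampler of size $D^c$ that can be coupled to a barycenter with $\Pr(|\widehat Y-Y|\le1)>\theta$. We use these samplers as certificates for true formulas.

Take $R,\eta_0$ from Lemma 4.5, and choose a polynomially large $M$ with

$$\sqrt{\frac{\log(768/\theta^2)}{2M}}<\frac{\eta_0}3 .$$

Let $R^M\subset(\Omega^M)^3$ require membership in $R$ in each of $M$ coordinates.

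**The test.** A certificate is a circuit with SAT gates that generates a triple $\hat\sigma\in(\Omega^M)^3$. Define

$$r_k(\omega)=|\Omega|^M\Pr(\hat\sigma_k=\omega),$$

and let $\tilde r_k$ be its deterministic factor-two estimate given by approximate counting. Call a triple *accepted* if it lies in $R^M$ and $\tilde r_k\le24/\theta$ at each of its three components. The certificate passes if a factor-two estimate of the acceptance probability is at least $\theta/8$. This test lies in a fixed level of PH.

**Soundness.** Suppose that a certificate passes. Acceptance then has probability at least $\theta/16$, and accepted components have $r_k\le48/\theta$. Conditionally on acceptance, each $\hat\sigma_k$ therefore has density at most $768/\theta^2$ with respect to the uniform law.

Choose one of the $M$ coordinates uniformly. The resulting triple lies in $R$. By superadditivity and convexity of KL and by Pinsker's inequality, each of its marginals is at TV distance less than $\eta_0/3$ from uniform. Correcting the three marginals gives a uniform triple that lies in $R$ with probability greater than $1-\eta_0$. So the formula is true.

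**Completeness.** If the formula is true, $R^M$ is solvable. Apply Steps 2–4 to $R^M$, with $\eta=\theta/4$ and a small inverse-polynomial $\tau$. Then $q^*\le\tau$. We may therefore join $Y\sim\mathbb Q^*$ with a Gaussian triple $g$ such that

$$\mathbb EC(g)\le3\tau,\qquad \|\Gamma Y_{1:Kd}/\rho-g\|_2\le3\tau .$$

Lemma 4.6(b) supplies a uniform triple $\sigma$. Define

$$\mathrm{Dec}(y)=\operatorname{sign}W(\Gamma y_{1:Kd}/\rho).$$

Since $W$ is quadratic and $\rho\ge1/\tau$,

$$\Pr(\sigma\notin R^M)+\mathbb E\sup_{|y-Y|\le1}\big|W(\Gamma y_{1:Kd}/\rho)-\sigma\big|\le\eta+\mathrm{poly}\cdot\tau\le\theta/2 .$$

By Markov's inequality, the polynomial-size circuit $\hat\sigma=\mathrm{Dec}(\widehat Y)$ satisfies $\hat\sigma=\sigma\in R^M$ with probability at least $\theta/2$.

The function $r_k$ has mean one under the uniform law, so $\Pr(r_k(\sigma_k)>12/\theta)\le\theta/12$. Hence $\hat\sigma$ is accepted with probability at least $\theta/4$, and the certificate passes.

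Quantifying existentially over certificates places the true quantified Boolean formulas in PH. Thus $\mathrm{PH}=\mathrm{PSPACE}$, contrary to the assumption. ∎

*Proof of Corollary 4.4.* Let $\mathcal Y_0=[-D^2,D^2]^D$. Lemma A.4 gives $\mathbb Q^*(\mathcal Y_0)=1-o(1)$. Put

$$\widetilde{\mathbb Q}=\int\pi^f(\,\cdot\mid x,\ y\in\mathcal Y_0)\,\mathbb P_k(dx).$$

On $\mathcal Y_0$ we have $\widetilde{\mathbb Q}\ge\mathbb Q_k^f$. Therefore

$$\mathrm{TV}(\widetilde{\mathbb Q},\mathbb Q^*)\le\mathrm{TV}(\mathbb Q_k^f,\mathbb Q^*)+o(1).$$

We simulate $\widetilde{\mathbb Q}$ by a SAT-sampler.

1. Sample $x\sim\mathbb P_k$ within distance $D^{-4}$, with failure probability $o(1)$. For linear models, hard-wire a polynomial-size discretization of $\mu$. For convex bodies, use [7]. This perturbation changes the conditional log-density on $\mathcal Y_0$ by $o(1)$.
2. The network is $2^{\mathrm{poly}(D)}$-Lipschitz. Divide $\mathcal Y_0$ into cubes of side $2^{-\mathrm{poly}(D)}$, on each of which the log-density varies by $o(1)$.
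3. Find the largest unnormalized log-density at a cube centre by binary search with the SAT oracle. Subtract it and exponentiate. Round the weights to multiples of $2^{-\mathrm{poly}(D)}$, with total error $o(1)$, and rescale them to integers.
4. Use [9] to sample an almost uniform pair $(\text{cube},i)$ with $1\le i\le\text{weight}(\text{cube})$. Output the centre of the cube.

This sampler has size $D^{c'}$, where $c'$ does not depend on $f$. Its output can be coupled within distance $1$ of a sample from $\widetilde{\mathbb Q}$ with probability $1-o(1)$.

Apply Theorem 4.3 with parameters $c'$ and $\theta/2$. On the resulting instances,

$$1-\mathrm{TV}(\mathbb Q_k^f,\mathbb Q^*)\le\theta/2+o(1)\le\theta .$$

The KL bound follows from data processing and the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. ∎
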